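# The deterministic complexity, up to logarithms, of finding zeros of strongly monotone Lipschitz maps in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $E=\ell_p^n$, $1\le p\le\infty$, and let $A:E\to E^*$ be strongly monotone and Lipschitz with condition number at most $\kappa$. Such maps exist exactly when $\kappa\ge n^{|1-2/p|}$. For $\kappa\ge 80\,n^{|1-2/p|}$, we prove that the best deterministic method needs, in the worst case,
$$\min\{n,\ \kappa^{\max\{1,p/2\}}\}\,\ln(1/\varepsilon)$$
evaluations of $A$, up to powers of $\ln\kappa$, to solve $Au=0$ with relative accuracy $\varepsilon\le1/2$. Thus, for $p\ge4$, no deterministic iteration improves on cutting planes by more than logarithmic factors, even for maps of nearly minimal condition number. The lower bound combines a monotone selection map with a version of Kirszbraun's extension procedure in which the data are revealed gradually.

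**Keywords:** Strongly monotone, Lipschitz, Oracle complexity, Kirszbraun extension, Vector balancing

## Background

Let $E$ be a real Banach space with dual $E^*$. A map $A:E\to E^*$ is *strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge a\|x-y\|^2$ for some $a>0$ and all $x,y\in E$. Dividing by $a$, we may take $a=1$. We write $\mathcal M(E,\kappa)$ for the class of maps satisfying
$$\langle Ax-Ay,x-y\rangle\ge\|x-y\|^2,\qquad \|Ax-Ay\|_*\le\kappa\|x-y\|\qquad\forall\,x,y\in E.\tag{1.1}$$
Each such map has a unique zero $x^*$.

In Hilbert space the cost of approximating $x^*$ is known. The extragradient method of Korpelevich (1976) reduces the error by a factor $\varepsilon$ with $O(\kappa\ln(1/\varepsilon))$ evaluations (Tseng 1995). This order is optimal in high dimension (see e.g., Zhang et al. 2022).

Outside Hilbert space, iterations for accretive maps $E\to E$ have been studied extensively (see e.g., Chidume 1987). Chidume, Bello and Usman sought a comparable theory for monotone maps, with explicit steps and geometric convergence. With $J$ the normalized duality map, they proved the following.

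**Theorem CBU** (Chidume et al. 2015) *Let $E=L_p$, $1<p\le2$, and let $A:E\to E^*$ be strongly monotone and Lipschitz. For all sufficiently small $\lambda>0$, the sequence*
$$x_{t+1}=J^{-1}(Jx_t-\lambda Ax_t)\tag{1.2}$$
*converges strongly to the zero of $A$.*

They left the case $p>2$ open. Borchard and Wachsmuth (2025) later showed that (1.1) forces $E$ to be isomorphic to a Hilbert space. For $p\ne2$, the problem therefore concerns the finite-dimensional spaces $\ell_p^n$, with $\kappa\ge n^{|1-2/p|}$. The scheme (1.2) can fail there (Remark 1). The substantial question is how fast any iteration can converge, and whether $p>2$ is really harder than $p\le2$.

The closest lower bounds concern convex minimization. Guzmán and Nemirovski (2015) treat smooth convex functions on $\ell_p$ balls. Diakonikolas and Guzmán (2021) treat sums of a smooth term and a uniformly convex term. Loginov et al. (2026) measure smoothness and strong convexity in different norms. In (1.1), a single map must satisfy both conditions in the same norm. We know of no published lower bound for this class that exceeds the Hilbertian order.

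In this paper, we determine the optimal rate of deterministic methods up to logarithmic factors. Let $N(E,\kappa,\varepsilon)$ be the least number of evaluations that guarantees relative accuracy $\varepsilon$ (Definition 2.1). Throughout, $c$ and $C$ denote positive absolute constants.

**Main Theorem** *Let $1\le p\le\infty$, $\kappa\ge80\,n^{|1-2/p|}$ and $0<\varepsilon\le1/2$. Put $M=\min\{n,\kappa^{\max\{1,p/2\}}\}$. Then*
$$\Big\lfloor\frac{cM}{\ln^{18}\kappa}\Big\rfloor\ln\frac1\varepsilon\ \le\ N(\ell_p^n,\kappa,\varepsilon)\ \le\ CM\ln\kappa\,\ln\frac1\varepsilon .\tag{1.3}$$
*If $p\ge4$, then $M=n$.*

Maximizing over the dimension gives the order $\kappa$ for $p\le2$, $\kappa^{p/2}$ for $2\le p\le4$, and $\kappa^{p/(p-2)}$ for $p\ge4$, again up to logarithms. So the difficulty peaks at $p=4$. For every $2<p<\infty$, the monotone problem is polynomially harder in the worst case than the accretive one (Remark 2).

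The upper bounds use known methods. Our contribution is the lower bound. Following Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015), we hide a vector of signs and reveal it a few coordinates at a time, giving unfavourable signs to the largest coordinates of each query. Two new ingredients are needed. The first is a Lipschitz monotone map that exposes only $O(\ln n)$ signs per query. The second supplies strong monotonicity: it is constructed before the signs are known, and yet exerts little restoring force in their direction.

## Preliminaries

On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, $x(i)$ is the $i$th coordinate, and $e_i$ is the $i$th unit vector.

**Definition 2.1** A *deterministic method* chooses each query point, and its output, as an arbitrary function of the values of $A$ already observed. The number $N(E,\kappa,\varepsilon)$ is the least number of evaluations with which some such method outputs $\bar x$ satisfying $\|\bar x-x^*\|\le\varepsilon$, for every $A\in\mathcal M(E,\kappa)$ with $\|x^*\|\le1$.

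The class is invariant under $A\mapsto r^{-1}A(z+r\,\cdot)$. Hence any ball can replace the unit ball, and restarting gives
$$N(E,\kappa,\varepsilon^j)\le j\,N(E,\kappa,\varepsilon).\tag{2.1}$$

**Lemma 2.2** (Borchard and Wachsmuth 2025) *If $\mathcal M(E,\kappa)\neq\emptyset$, then $E$ has a Hilbertian norm with $\|x\|\le|x|\le\sqrt\kappa\|x\|$. Consequently, $\mathcal M(\ell_p^n,\kappa)\ne\emptyset$ if and only if $\kappa\ge n^{|1-2/p|}$.*

*Proof* On each finite-dimensional subspace, the induced map is differentiable somewhere. The quadratic form of its derivative lies between $\|x\|^2$ and $\kappa\|x\|^2$. Take a limit along an ultrafilter on the directed set of these subspaces. The Banach–Mazur distance from $\ell_p^n$ to $\ell_2^n$ is $n^{|1/2-1/p|}$, and a multiple of the identity attains the resulting bound. □

**Lemma 2.3** (Kirszbraun 1934) *A nonexpansive map from a subset of a Hilbert space into a closed convex subset of another Hilbert space extends nonexpansively to the whole space, with values in the same convex set.*

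**Lemma 2.4** *Let $r_0>0$ and $\ell\in\mathbb N$. There is a map $\psi$ from $\mathbb R^n$ into a Hilbert space with $\|\psi(x)-\psi(x')\|^2\le2|x-x'|^2$ and the following property. For all points $x,x_s$ and probability weights $\lambda_s$, writing $d_s=|x-x_s|$,*
$$\Big\|\psi(x)-\sum_s\lambda_s\psi(x_s)\Big\|\ge\frac1{4\ell}\sum_{s:\ r_0\le d_s<2^\ell r_0}\lambda_sd_s.\tag{2.2}$$

*Proof* The Gaussian kernel is positive definite (Schoenberg 1938). So there are unit vectors $g_r(x)$ in a Hilbert space with $\langle g_r(x),g_r(x')\rangle=e^{-|x-x'|^2/r^2}$. Put $\psi(x)=\ell^{-1/2}(rg_r(x))_r$, where $r=2^ir_0$ and $0\le i<\ell$. The upper estimate follows from $1-e^{-u}\le u$.

The inner product of the vector in (2.2) with the unit vector $\ell^{-1/2}(g_r(x))_r$ is
$$\ell^{-1}\sum_s\lambda_s\sum_r r\big(1-e^{-d_s^2/r^2}\big).$$
All terms are nonnegative. If $r_0\le d_s<2^\ell r_0$, one of the radii lies in $(d_s/2,d_s]$ and contributes at least $d_s/4$ to the inner sum. □

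The next map selects the approximately smallest coordinates of a vector, with a strong preference for early ones. Let $\Delta_m$ be the probability simplex in $\mathbb R^m$.

**Lemma 2.5** *Let $k\ge50$, $b=\lfloor\log_2(k+1)\rfloor+1$ and $L_0=192\ln^4k$. There are maps $\pi_m:\mathbb R^m\to\Delta_m$, $1\le m\le k$, with the following properties.*

1. *$\langle\pi_m(z)-\pi_m(z'),z-z'\rangle\le0$ and $\|\pi_m(z)-\pi_m(z')\|_1\le L_0\|z-z'\|_\infty$.*
2. *$\langle\pi_m(z),z\rangle\le\min_jz(j)+1/4$.*
3. *Let $m'\le m$. Suppose that $b$ distinct indices $j\le m'$ satisfy $z(j)\le z(l)$ for all $l>j$. Then $\pi_m(z)=(\pi_{m'}(z(1),\dots,z(m')),0)$.*
4. *Given $z^*$ and $\delta>0$, there is a map $\tilde\pi$ satisfying (1) such that $\|\tilde\pi-\pi_m\|_1\le L_0\delta$ everywhere, and $\tilde\pi(z)=\pi_m(z^*)$ whenever $\|z-z^*\|_\infty\le\delta$.*

*Proof* Put $\sigma=1/k$, $\eta=1/\ln k$ and $\alpha(u)=u\ln(u/\sigma)+u-\sigma$. For $u\ge\sigma$ we have $\alpha'(u)=2+\ln(u/\sigma)$ and $\alpha(u)\ge2(u-\sigma)$. For $\pi\in\Delta_m$ define
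$$u_j=\sigma+\sum_{i\ge j}\pi(i),\qquad q_j=\frac{\pi(j)}{u_j},\qquad G_j(\pi)=-\alpha(u_{j+1})+\eta u_jq_j^\eta+2\sigma j .$$

We first show that $G$ is strongly monotone in the $\ell_1$ norm. Let $\pi$ be in the relative interior, let $\sum_jd_j=0$, and put $w_j=\sum_{i\ge j}d_i$. Then $w_1=w_{m+1}=0$ and
$$\langle G'(\pi)d,d\rangle=-\sum_j\alpha'(u_{j+1})w_{j+1}d_j+\sum_j\big(\eta^2q_j^{\eta-1}d_j^2+\eta(1-\eta)q_j^\eta w_jd_j\big).$$
Since $-2w_{j+1}d_j=d_j^2+w_{j+1}^2-w_j^2$, summation by parts bounds the first term below by
$$\frac12\sum_j\ln\frac{u_j}{u_{j+1}}\,w_j^2\ \ge\ \frac12\sum_jq_jw_j^2 .$$
Also $\eta q_j^\eta|w_jd_j|\le\frac12\eta^2q_j^{\eta-1}d_j^2+\frac12q_jw_j^2$. Hence
$$\langle G'(\pi)d,d\rangle\ge\frac{\eta^2}2\sum_jq_j^{\eta-1}d_j^2.$$
Now $\sum_jq_j\le\ln(u_1/u_{m+1})\le2\ln k$, so Hölder's inequality gives $\sum_jq_j^{1-\eta}\le k^\eta\cdot2\ln k\le6\ln k$. By the Cauchy–Schwarz inequality, integration along segments, and continuity,
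$$\langle G\pi-G\pi',\pi-\pi'\rangle\ge\frac{\|\pi-\pi'\|_1^2}{12\ln^3k}\qquad\forall\,\pi,\pi'\in\Delta_m.\tag{2.3}$$

Let $\theta=1/(16\ln k)$, and define $\pi_m(z)$ as the solution $\pi$ of
$$0\in z+\theta G(\pi)+N_{\Delta_m}(\pi),\tag{2.4}$$
where $N_{\Delta_m}$ is the normal cone. Equivalently, $\pi$ is supported on the indices minimizing $z(j)+\theta G_j(\pi)$. Brouwer's theorem gives existence, and (2.3) gives uniqueness and (1). Any two coordinates of $G(\pi)$ differ by at most $2\ln(2k)+6\le4\ln k$. This proves (2).

For (3), let $l$ be the last index in the support of $\pi_m(z)$, and suppose $l>m'$. For each of the $b$ given indices $j$, minimality at $l$ and $z(j)\le z(l)$ give $G_l\le G_j$. Since $u_{l+1}=\sigma$,
$$2\sigma l\le G_l\le G_j\le-2(u_{j+1}-\sigma)+u_j+2\sigma j.$$
Thus $u_{j+1}\le u_j/2$. These $b$ halvings give $\sigma\le2^{-b}(1+\sigma)$, contradicting $2^b>k+1$. So $\pi_m(z)$ is supported in $\{1,\dots,m'\}$. It then solves (2.4) in dimension $m'$, and (3) follows by uniqueness.

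For (4), add $\delta\,\partial\|\cdot-\pi_m(z^*)\|_1(\pi)$ to the right side of (2.4), and call the solution $\tilde\pi(z)$. Existence, uniqueness and (1) follow as before. We have $\tilde\pi(z)=\pi_m(z+\delta g)$ for some $g$ with $\|g\|_\infty\le1$, which gives the uniform estimate. If $\|z-z^*\|_\infty\le\delta$, then $\pi_m(z^*)$ solves the modified inclusion. □

The last two lemmas give the upper bounds. The first is the mirror-prox method of Nemirovski (2004), a two-step version of (1.2). We restart it as in Juditsky and Nesterov (2014).

**Lemma 2.6** *Let $h$ be convex and differentiable, with $h':E\to E^*$ bijective, $h(0)=0$, $h'(0)=0$, and $h\le H$ on the unit ball. Suppose that, for some $a>0$ and $r\ge2$,*
$$\phi(y,x):=h(y)-h(x)-\langle h'(x),y-x\rangle\ge a\|y-x\|^r\qquad\forall\,x,y\in E.$$
*Then $N(E,\kappa,1/2)\le2\lceil8H/\lambda\rceil$, where $\lambda=2a\kappa^{-1}(8\kappa)^{1-r/2}$.*

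*Proof* Start from $x_0=0$ and set
$$h'(y_t)=h'(x_t)-\lambda Ax_t,\qquad h'(x_{t+1})=h'(x_t)-\lambda Ay_t.$$
The three-point identity for $\phi$ gives
$$\begin{aligned}\lambda\langle Ay_t,y_t-x^*\rangle={}&\phi(x^*,x_t)-\phi(x^*,x_{t+1})\\&+\lambda\langle Ay_t-Ax_t,y_t-x_{t+1}\rangle-\phi(x_{t+1},y_t)-\phi(y_t,x_t).\end{aligned}$$
For every $d\ge0$ we have $\lambda\kappa d^2/2-ad^r\le\lambda/16$, so the second line is at most $\lambda/8$. Summing over $m=\lceil8H/\lambda\rceil$ steps yields $m^{-1}\sum_{t<m}\|y_t-x^*\|^2\le1/4$. Output the mean of the $y_t$. □

**Lemma 2.7** *If $\dim E=n$, then $N(E,\kappa,1/2)\le Cn\ln(2\kappa)$.*

*Proof* Use the centre-of-gravity method (see Nemirovski and Yudin 1983), starting from the ball of radius $2$. At the current centre $x$, stop if $\|Ax\|_*\le1/2$, since then $\|x-x^*\|\le1/2$. Otherwise retain the half-space $\{y:\langle Ax,y-x\rangle\le0\}$. By (1.1), it contains the ball of radius $1/(2\kappa^2)$ about $x^*$. Each cut multiplies the volume by at most $1-1/e$ (Grünbaum 1960), which bounds the number of cuts. □

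## Main results

### A general lower bound

Let $E=(\mathbb R^n,\|\cdot\|)$ and $50\le k\le n$. Assume that, for some constants $V,W$:

- (H1) $\|x\|\le|x|\le\sqrt W\|x\|$ for all $x$;
- (H2) $|x(i)|\le2\|x\|$ for all $x$ and all $i\le k$;
- (H3) $\|x\|\le\sqrt V\|x\|_\infty$ whenever $x$ is supported in $\{1,\dots,k\}$.

**Theorem 3.1** *There is an absolute constant $C_0$ such that, if (H1)–(H3) hold and $\kappa\ge40W+C_0(V+\sqrt k)\ln^8k$, then*
$$N(E,\kappa,\varepsilon)\ge\frac{c\,k}{\ln k\,\ln\kappa}\,\ln\frac1\varepsilon\qquad\forall\,\varepsilon\in(0,1).$$

The proof uses four lemmas. Take $b$ and $L_0$ from Lemma 2.5, and put
$$T=\Big\lfloor\frac k{2b}\Big\rfloor,\quad D=8\ln k+1,\quad \ell=\lceil\log_2(16D^2k^2)\rceil,$$
$$\mu=k^{-1/2},\quad\nu=k^{-3/2},\quad\Sigma=Vb^2+64D^2\ell^2\sqrt k .$$

Set $x_0=0$. Points $x_1,\dots,x_T$ arrive one per round, and every choice in round $t$ is made before $x_{t+1}$ is seen. In each round we append $2b$ new indices from $\{1,\dots,k\}$ to a list $i_1,i_2,\dots$, and give each a sign. Let $y_t$ be the vector carrying the signs assigned by the end of round $t$, with zeros elsewhere, and let $y_0=0$.

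**Lemma 3.2** *The indices and signs can be chosen so that*
$$|\langle x_r-x_s,y_t-y_{s-1}\rangle|\le D|x_r-x_s|\qquad(0\le r<s\le t\le T),\tag{3.1}$$
*and so that $b$ of the positions $j$ appended in round $t$ satisfy*
$$y_t(i_j)x_t(i_j)=-\max\{|x_t(i)|:\ i\le k,\ i\notin\{i_1,\dots,i_{j-1}\}\}.\tag{3.2}$$

*Proof* We use an exponential potential, as in Spencer (1977). When $x_s$ arrives, activate the unit vectors $w=\pm(x_r-x_s)/|x_r-x_s|$ for all $r<s$ with $x_r\ne x_s$. At most $T(T+1)\le k^2$ vectors are activated, counted with repetition. If $\Omega$ is the set of indices signed since the activation of $w$, and $y$ is the current sign vector, give $w$ the weight
$$Z_w=\exp\sum_{i\in\Omega}\Big(\tfrac14y(i)w(i)-\tfrac18w(i)^2\Big).$$

In each round, repeat the following pair of moves $b$ times. Compute $g=\sum_wZ_ww$. First append an unused index $i'$ maximizing $|g(i')|$, with $y(i')g(i')=-|g(i')|$. Then append an index $i$ and a sign satisfying (3.2).

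Put $u=(y(i')w(i')+y(i)w(i))/4$, so that $|u|\le1/2$. The pair of moves multiplies $Z_w$ by at most $e^{u-u^2}\le1+u$. Hence the total weight changes by at most $(|g(i)|-|g(i')|)/4\le0$. Each activation adds $1$ to the total, so $Z_w\le k^2$ after every pair of moves. Taking logarithms gives (3.1). □

The next lemma uses the dyadic decomposition familiar from the Rademacher–Menshov inequality.

**Lemma 3.3** *There are symmetric matrices $0\le K_1\le\dots\le K_T\le I$ and vectors $\zeta_t$, determined in round $t$, such that*
$$|x|^2-\langle K_tx,x\rangle\ge\tfrac12\|x\|^2\qquad\forall\,x,\tag{3.3}$$
$$K_t\zeta_t=y_t,\qquad\omega_t:=\langle\zeta_t,y_t\rangle-|y_t|^2\le Vb^2.\tag{3.4}$$

*Proof* For each dyadic interval $Q\subset\{1,\dots,2bt\}$, put $y_Q=\sum_{j\in Q}y_t(i_j)e_{i_j}$. Define
$$S_t=\frac1{Vb}\sum_Qy_Qy_Q^{\mathsf T},\qquad K_t=I-(I+S_t)^{-1}.$$
The matrices $S_t$ increase with $t$, and therefore so do the $K_t$.

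Let $r=(I+S_t)^{-1}x$ and $a_Q=\langle r,y_Q\rangle/(Vb)$. Then $x=r+\sum_Qa_Qy_Q$. Each position belongs to at most $b$ intervals, so (H1) and (H3) give
$$\|x\|^2\le2\Big(|r|^2+Vb\sum_Qa_Q^2\Big)=2\langle r,x\rangle.$$
This is (3.3).

The vector $y_t$ is a sum of at most $b$ distinct vectors $y_Q$. In particular, $y_t=S_tu$ for some $u$. Put $\zeta_t=y_t+u$. Then $K_t\zeta_t=y_t$ and $\omega_t=\langle u,y_t\rangle=\langle u,S_tu\rangle$. Finally,
$$\omega_t^2\le b\sum_Q\langle u,y_Q\rangle^2=Vb^2\omega_t.\qquad\square$$

We now come to the main step. Each answer must remain compatible with signs that have not yet been chosen. The gain in (2.2) prevents the resulting losses from accumulating over the rounds.

**Lemma 3.4** *One can choose a vector $v_t$ in each round so that, after round $T$, there is a map $P:\mathbb R^n\to\operatorname{conv}\{y_1,\dots,y_T\}$ with $Px_t=v_t$ for $1\le t\le T$ and, for all $x,x'$,*
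$$|Px-Px'|^2\le\langle K_T(x-x'),x-x'\rangle+3\mu|x-x'|^2,\tag{3.5}$$
$$|Px|^2+2\langle x-Px,y_T\rangle\le(1+3\mu)|x|^2+\Sigma+\sqrt k.\tag{3.6}$$

*Proof* Take $\psi$ from Lemma 2.4 with $r_0=\mu/(4D)$. Our choice of $\ell$ gives $2^\ell r_0\ge4D/\nu$. Put
$$\rho_t(x,x')=\langle K_t(x-x'),x-x'\rangle+\mu\|\psi(x)-\psi(x')\|^2+\nu t|x-x'|^2.$$
Let $\mathcal F_t$ be the set of $y\in\{-1,0,1\}^n$ that agree with $y_t$ on its support and satisfy
$$|\langle x_r-x_s,y-y_{s-1}\rangle|\le D|x_r-x_s|\qquad(0\le r<s\le t).$$
These sets decrease with $t$, and $y_t\in\mathcal F_t$ by (3.1).

We choose $v_t\in\operatorname{conv}\{y_1,\dots,y_t\}$ inductively so that, for $1\le r,s\le t$,
$$|v_r-v_s|^2\le\rho_t(x_r,x_s),\tag{3.7}$$
$$|v_s|^2+2\langle x_s-v_s,y\rangle\le\rho_t(x_s,0)+\Sigma+\mu t\qquad\forall\,y\in\mathcal F_t.\tag{3.8}$$
Since $\rho_t$ increases with $t$, the conditions on earlier vectors persist. It remains to find $v_t$.

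Define
$$\Phi(x)=\big(K_t^{1/2}x,\ \sqrt\mu\,\psi(x),\ \sqrt{\nu(t-1)}\,x\big),\qquad\Phi_0=\big(K_t^{1/2}\zeta_t,\ \sqrt\mu\,\psi(0),\ 0\big).$$
Write $\Phi_s=\Phi(x_s)$ for $s\ge1$, $v_0=y_t$, and $d_s=|x_t-x_s|$ for $s\ge0$. By (3.4), for all $x$ and $v$,
$$|v|^2+2\langle x-v,y_t\rangle-\|\Phi(x)-\Phi(0)\|^2=|v-v_0|^2-\|\Phi(x)-\Phi_0\|^2+\omega_t.\tag{3.9}$$

Choose $y^*\in\mathcal F_t$ maximizing $\langle x_t,y^*\rangle$, and put
$$\xi=\langle x_t,y^*-y_t\rangle,\qquad\Theta=\Sigma+\mu(t-1)-\omega_t-2\xi.$$
Both $y^*$ and $y_t$ belong to $\mathcal F_t$, so
$$\langle x_s,y^*-y_t\rangle\ge\xi-2Dd_s\qquad(0\le s<t).$$
Taking $s=0$ gives
$$\Theta\ge64D^2\ell^2/\mu-4Dd_0.\tag{3.10}$$
Every earlier $v_s$ is supported in the support of $y_t$, and is therefore orthogonal to $y^*-y_t$. The induction hypothesis, with $y=y^*$, and (3.9) now give, for $1\le r,s<t$,
$$|v_r-v_s|^2\le\|\Phi_r-\Phi_s\|^2,\qquad|v_s-v_0|^2\le\|\Phi_s-\Phi_0\|^2+\Theta+4Dd_s.\tag{3.11}$$

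It suffices to find $v_t\in\operatorname{conv}\{v_0,\dots,v_{t-1}\}$ with $|v_t-v_s|^2\le R_s$ for $0\le s<t$, where
$$R_0=\|\Phi_t-\Phi_0\|^2+\nu d_0^2+\Theta+\mu,\qquad R_s=\|\Phi_t-\Phi_s\|^2+\nu d_s^2\quad(s\ge1).$$
Indeed, the conditions with $s\ge1$ are (3.7). The condition with $s=0$ gives (3.8) for $v_t$, by (3.9) and the maximality of $\xi$.

By the minimax theorem, such a point exists provided that
$$X:=\sum_s\lambda_sR_s-\sum_{r<s}\lambda_r\lambda_s|v_r-v_s|^2\ge0$$
for all probability weights $\lambda_0,\dots,\lambda_{t-1}$. Use the identity
$$\sum_s\lambda_s\|\Phi_t-\Phi_s\|^2=\sum_{r<s}\lambda_r\lambda_s\|\Phi_r-\Phi_s\|^2+\Big\|\Phi_t-\sum_s\lambda_s\Phi_s\Big\|^2.$$
After applying (3.11), the coefficient of $\Theta$ is $\lambda_0-\lambda_0(1-\lambda_0)=\lambda_0^2$. So (3.10) yields
$$X\ge\Big\|\Phi_t-\sum_s\lambda_s\Phi_s\Big\|^2+\frac{64D^2\ell^2}{\mu}\lambda_0^2+\mu\lambda_0+\nu\sum_s\lambda_sd_s^2-4D\lambda_0\sum_s\lambda_sd_s,$$
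where all sums run over $0\le s<t$.

Split the last sum into three parts. The part with $d_s\le\mu/(4D)$ is absorbed by $\mu\lambda_0$. The part with $d_s\ge4D/\nu$ is absorbed by $\nu\sum_s\lambda_sd_s^2$. Let $Y$ be the sum of $\lambda_sd_s$ over the remaining indices. Applying (2.2) to the middle component of $\Phi$, the first two terms are at least
$$\frac{\mu Y^2}{16\ell^2}+\frac{64D^2\ell^2}\mu\lambda_0^2\ge4D\lambda_0Y.$$
Thus $X\ge0$, and the induction is complete.

Finally, define $\Phi$ and $\Phi_0$ as above for $t=T$, but with $\nu T$ in place of $\nu(T-1)$. Identity (3.9) remains valid. By (3.7) and (3.8), the assignment
$$(\Phi(x_s),0)\mapsto v_s\quad(1\le s\le T),\qquad\big(\Phi_0,\sqrt{\Sigma+\mu T-\omega_T}\big)\mapsto y_T$$
is nonexpansive. Extend it by Lemma 2.3, and let $Px$ be the value at $(\Phi(x),0)$. Since $\nu T\le\mu$ and $\mu T\le\sqrt k$, we obtain (3.5) and, through (3.9), (3.6). □

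Put
$$I_\mu=(1+2\mu)I,\qquad\beta=3\Sigma,\qquad\Lambda=5W+4\beta L_0,\qquad\Gamma=2(k+\beta).$$
Call a map $F:E\to E^*$ *admissible* if $I_\mu-F$ is strongly monotone with constant $1/4$ and is $\Lambda$-Lipschitz. The zero map is admissible by (H1).

**Lemma 3.5** *One can choose a vector $f_t$ in each round so that, after round $T$, there is an admissible $F$ with $Fx_t=f_t$ for $1\le t\le T$ and the following properties.*

1. *$\|Fx\|_*\le\Gamma$ for all $x$.*
2. *The zero $x^*$ of $I_\mu-F$ satisfies $\|x^*\|\le4\Gamma$ and $\|x_t-x^*\|\ge1/4$ for $1\le t\le T$.*
3. *For each $\delta>0$ there is an admissible $F^\delta$ with $\|F^\delta-F\|_*\le\Lambda\delta$ everywhere and $F^\delta x=Fx^*$ whenever $\|x-x^*\|\le\delta$.*

*Proof* Put $z_t(x)=(y_t(i_j)x(i_j))_{j\le2bt}$ and
$$B_tx=\sum_{j\le2bt}\pi_{2bt}(z_t(x))(j)\,y_t(i_j)e_{i_j}.$$
In round $t$ choose $f_t=v_t+\beta B_tx_t$. At the end put $B=B_T$ and $F=P+\beta B$. By (3.2) and Lemma 2.5(3), $Bx_t=B_tx_t$. Hence $Fx_t=f_t$.

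Let $d=x-x'$. By (3.5) and (3.3),
$$\begin{aligned}\langle(I_\mu-P)x-(I_\mu-P)x',d\rangle&\ge(\tfrac12+2\mu)|d|^2-\tfrac12|Px-Px'|^2\\&\ge\tfrac12\big(|d|^2-\langle K_Td,d\rangle\big)\ \ge\ \tfrac14\|d\|^2.\end{aligned}$$
The map $I_\mu-P$ is $5$-Lipschitz in the Euclidean norm, hence $5W$-Lipschitz from $E$ to $E^*$. By Lemma 2.5(1) and (H2), $-B$ is monotone and $4L_0$-Lipschitz. So $F$ is admissible.

The values of $F$ are supported in $\{1,\dots,k\}$ and have $\ell_1$ norm at most $k+\beta$. This gives (1). Strong monotonicity then gives $\|x^*\|\le4\Gamma$.

For every $x$, inequality (3.6) implies
$$\begin{aligned}\langle I_\mu x-Px,x-y_T\rangle&\ge(\tfrac12+2\mu)|x|^2-2\mu\langle x,y_T\rangle-\tfrac12|Px|^2-\langle x-Px,y_T\rangle\\&\ge\tfrac\mu2|x|^2-2\mu\sqrt k\,|x|-\tfrac12(\Sigma+\sqrt k)\\&\ge-\tfrac12\Sigma-\tfrac52\sqrt k\ \ge\ -\beta/4.\end{aligned}$$
At $x^*$ the left side equals $\beta(\langle Bx^*,x^*\rangle-1)$. Thus $\langle Bx^*,x^*\rangle\ge3/4$. By Lemma 2.5(2), every coordinate of $z_T(x^*)$ is at least $1/2$. By (3.2), each $z_T(x_t)$ has a nonpositive coordinate. Now (H2) gives (2).

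For (3), let $S$ be the identity minus the Euclidean projection onto the ball of radius $2\sqrt W\delta$ about $0$. Replace $P$ by $Px^*+S(P-Px^*)$. Since $S$ is nonexpansive, (3.5) is preserved. The new map equals $Px^*$ for $\|x-x^*\|\le\delta$, and differs from $P$ by at most $2W\delta$ in $E^*$.

Also replace $\pi_{2bT}$ by the map of Lemma 2.5(4), with centre $z_T(x^*)$ and radius $2\delta$. This changes $\beta B$ by at most $4\beta L_0\delta$. The proof of admissibility applies unchanged to the resulting map $F^\delta$. □

*Proof of Theorem 3.1* We nest rescaled copies of Lemma 3.5. Put
$$\delta=\frac1{128\Lambda},\qquad R=16(\Gamma+1),\qquad\tau=\frac\delta{4R}.$$
All balls below are taken in the norm of $E$, and all cutoff functions take values in $[0,1]$. Fix a $(1/R)$-Lipschitz cutoff $\chi$, equal to $1$ for $\|x\|\le R$ and to $0$ for $\|x\|\ge2R$.

Given $F$ and $x^*$ from Lemma 3.5, take an $8$-Lipschitz cutoff $\chi'$, equal to $1$ for $\|x-x^*\|\le1/8$ and to $0$ for $\|x-x^*\|\ge1/4$. Define
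$$\widehat F=\chi\,\big(\chi'F^\delta+(1-\chi')F\big).$$
Blending two maps with a cutoff worsens their common monotonicity and Lipschitz constants by at most the Lipschitz constant of the cutoff times their uniform distance. Here each of the two blends costs at most $1/16$. So $I_\mu-\widehat F$ is strongly monotone with constant $1/8$ and is $(\Lambda+1/8)$-Lipschitz. Moreover,
$$\widehat Fx_t=\chi(x_t)f_t,\qquad\widehat Fx=I_\mu x^*\quad\text{if }\|x-x^*\|\le\delta.\tag{3.12}$$

Consider a method that makes $mT-1$ evaluations and is told that the zero lies in the ball of radius $8\Gamma$ about $0$. Count its output as a last query, and divide the queries into $m$ stages of length $T$. Set $c_1=0$.

In stage $i$, given a query $x$, pass $\tilde x=(x-c_i)/\tau^{i-1}$ to a fresh run of Lemma 3.5. If that run returns $f$, answer
$$8\Big(I_\mu x-\sum_{j<i}\Psi_j(x)-\tau^{i-1}\chi(\tilde x)f\Big).$$
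At the end of the stage, the run produces $F_i$ and $x_i^*$. Put
$$\Psi_i(x)=\tau^{i-1}\widehat F_i\big((x-c_i)/\tau^{i-1}\big),\qquad c_{i+1}=c_i+\tau^{i-1}x_i^*.$$
Finally, let $A=8(I_\mu-\sum_{i\le m}\Psi_i)$.

Let $U_1=E$, and let $U_{i+1}$ be the open ball about $c_{i+1}$ of radius $\delta\tau^{i-1}$. These sets are nested, and the support of $\Psi_i$ is a compact subset of $U_i$. By (3.12), $\Psi_i=I_\mu(c_{i+1}-c_i)$ on $U_{i+1}$.

Given any point, take the largest $i\le m$ for which $U_i$ contains it. On a neighbourhood of that point,
$$Ax=8\tau^{i-1}(I_\mu-\widehat F_i)\big((x-c_i)/\tau^{i-1}\big).$$
Subdividing segments shows that $A\in\mathcal M(E,8\Lambda+1)$. Since $b,D,\ell\le C\ln k$, we have $8\Lambda+1\le\kappa$ when $C_0$ is large enough.

The queries of stage $i$ lie outside $U_{i+1}$, so all later terms vanish at them. By (3.12), every answer given was a value of $A$. The zero of $A$ is $c_{m+1}$, and $\|c_{m+1}\|\le4\Gamma/(1-\tau)\le8\Gamma$. The output has distance at least $\tau^{m-1}/4>8\Gamma\tau^m$ from it. Consequently,
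$$N(E,\kappa,\tau^m)\ge mT.$$
Apply (2.1) with $j=\lceil m\ln(1/\tau)/\ln(1/\varepsilon)\rceil$ and let $m\to\infty$. This gives $N(E,\kappa,\varepsilon)\ge T\ln(1/\varepsilon)/\ln(1/\tau)$. Since $\Lambda,\beta\le\kappa$ and $k\le\kappa^2$, we have $\ln(1/\tau)\le C\ln\kappa$. □

### Complexity in $L_p$ spaces, $1\le p\le2$

**Theorem 4.1** *Let $1\le p\le2$, $\kappa\ge80\,n^{2/p-1}$ and $0<\varepsilon\le1/2$. Then (1.3) holds with $M=\min\{n,\kappa\}$. The upper bound needs only $\kappa\ge\max\{80,n^{2/p-1}\}$.*

*Proof* For the upper bound, put $s=\max\{p,1+1/\ln\kappa\}$. If $p<s$, then $p<4/3$ and $n\le\kappa^2$. So in all cases $\|x\|_s\le\|x\|_p\le e^2\|x\|_s$.

The function $h=\frac12\|\cdot\|_s^2$ satisfies $\phi(y,x)\ge\frac{s-1}2\|y-x\|_s^2$ (Ball et al. 1994). Lemma 2.6 gives $N(\ell_p^n,\kappa,1/2)\le C\kappa\ln\kappa$. Combine this with Lemma 2.7 and (2.1).

For the lower bound, identify $\ell_p^n$ with $L_p$ of the uniform probability measure on $\mathbb Z/n\mathbb Z$. Take coordinates in the orthonormal system
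$$\varphi_i(j)=\cos(2\pi ij/n)+\sin(2\pi ij/n).$$
Then $|\cdot|$ is the $L_2$ norm, and (H1) holds with $W=n^{2/p-1}$. Condition (H2) holds because $|\varphi_i|\le\sqrt2$. Condition (H3) holds with $V=k$.

Take $k=\lfloor c_1M/\ln^{16}\kappa\rfloor$, with $c_1$ a small absolute constant. If $k\ge50$, Theorem 3.1 applies and gives the result. Otherwise the left side of (1.3) is zero when $c$ is small enough. □

### Complexity in $L_p$ spaces, $2\le p\le\infty$

**Remark 1** The scheme (1.2) does not extend to $2<p<\infty$ for any step $\lambda\in(0,1)$. On $\ell_p^n$, $n\ge2$, take the strongly monotone Lipschitz map $Ax=x-e_1$. Choose $t>0$ with $(t/\|e_1+te_2\|_p)^{p-2}=\lambda/2$. Then (1.2) interchanges the points $e_1+te_2$ and $e_1-te_2$. The restarted two-step scheme of Lemma 2.6 does converge geometrically.

**Theorem 5.1** *Let $2\le p\le\infty$, $\kappa\ge80\,n^{1-2/p}$ and $0<\varepsilon\le1/2$. Then (1.3) holds with $M=\min\{n,\kappa^{p/2}\}$ for $p\le4$, and with $M=n$ for $p\ge4$. The upper bound needs only $\kappa\ge\max\{80,n^{1-2/p}\}$.*

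*Proof* For $p\le4$, apply Lemma 2.6 to $h=\frac1p\|\cdot\|_p^p$, with $r=p$ and $a=2^{2-p}/p$. This gives $N(\ell_p^n,\kappa,1/2)\le C\kappa^{p/2}$. Together with Lemma 2.7 and (2.1), it proves the upper bound for all $p\geq 2$.

In the standard coordinates, (H1)–(H3) hold with $W=n^{1-2/p}$ and $V=k^{2/p}$. Put $\vartheta=\max\{2/p,1/2\}$. Then $M^\vartheta\le\kappa$; for $p\ge4$ this follows from $\sqrt n\le n^{1-2/p}\le\kappa$.

With $k=\lfloor c_1M/\ln^{16}\kappa\rfloor$, we obtain
$$V+\sqrt k\le2k^\vartheta\le\frac{2\sqrt{c_1}\,\kappa}{\ln^8\kappa},\qquad k\le\kappa^2.$$
For small $c_1$, Theorem 3.1 therefore applies whenever $k\ge50$. We conclude as in Theorem 4.1. □

Theorems 4.1 and 5.1 prove the Main Theorem.

**Corollary 5.2** *Define*
$$\gamma(p)=\begin{cases}1,&1\le p\le2,\\ p/2,&2\le p\le4,\\ p/(p-2),&4\le p\le\infty,\end{cases}$$
*with $\gamma(\infty)=1$. For all sufficiently large $\kappa$ and all $0<\varepsilon\le1/2$,*
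$$\frac{c\,\kappa^{\gamma(p)}}{\ln^{18}\kappa}\ln\frac1\varepsilon\le\sup_EN(E,\kappa,\varepsilon)\le C\kappa^{\gamma(p)}\ln\kappa\,\ln\frac1\varepsilon,$$
*where $E$ ranges over the $L_p$ spaces with $\mathcal M(E,\kappa)\ne\emptyset$. Up to logarithms, no Banach space requires more evaluations than the worst $L_4$ space.*

*Proof* For the lower bound, take $n=\lfloor(\kappa/80)^{\gamma(p)}\rfloor$ in (1.3). For $p\ne2$, Lemma 2.2 gives $n^{|1-2/p|}\le\kappa$, and the upper bound follows from Theorems 4.1 and 5.1. For $p=2$, use Lemma 2.6 directly.

In an arbitrary Banach space, take $h=\frac12|\cdot|^2$ with the norm of Lemma 2.2. Then Lemma 2.6 gives $N(E,\kappa,1/2)\le C\kappa^2$, and $\gamma(4)=2$. □

**Remark 2** Suppose instead that $A:E\to E$ is $\kappa$-Lipschitz and strongly accretive with constant $1$. For $\lambda=1/(2\kappa)$, its resolvent $(I+\lambda A)^{-1}$ is a contraction with ratio $1/(1+\lambda)$. The value of the resolvent at $x$ is the fixed point of the $\frac12$-contraction $y\mapsto x-\lambda Ay$. Using $O(\ln(2\kappa))$ Picard steps per resolvent, the error is halved with $O(\kappa\ln(2\kappa))$ evaluations in every Banach space. By Corollary 5.2, no deterministic method attains this bound uniformly over $L_p$ spaces for monotone maps when $2<p<\infty$.

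## Open Question

The signs in Lemma 3.2 are chosen in response to the queries, so our lower bound covers deterministic methods only. Does (1.3) hold for randomized methods? In particular, can a randomized method halve the error in $\ell_4^n$, with $\kappa=80\sqrt n$, using $O(n^{1-c})$ evaluations?
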